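# Evasion of Multi-Class Linear Classifiers: A Short Proof and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can an adversary achieve by probing a multi-class linear classifier along lines? Xiao, Stibor and Eckert showed that changing one feature yields an optimal disguised instance. We prove this with a single exchange inequality, for arbitrary cost coefficients. We also show that their bound on the number of classes met by a random line is false, and prove it with a different absolute constant.

## 1 Introduction

An adversary whose message is flagged by a classifier wants the cheapest modification that changes its label. Lowd and Meek [6] observed that, for a binary linear classifier and a weighted $\ell_1$ cost, it suffices to modify one feature. Nelson et al. [10] extended this to any convex positive class, by writing an evading instance as a convex combination of vertices of the cost ball. Another route projects the instance onto each bounding hyperplane of its class and compares the distances; see Mangasarian [7] and Moosavi-Dezfooli et al. [8].

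Xiao, Stibor and Eckert [15] studied the multi-class problem. We take their main theorem to be Theorem 2, on which their algorithm rests: some instance of minimal adversarial cost lies on an axis-parallel line through the original instance. Their other principal claim, Theorem 3, concerns the number $Z$ of classes met by a random line. With $K$ classes and $D$ features, it asserts that
$$1<\mathbb E Z<1+\frac{\sqrt2\,(K-1)}{2D}. \tag{1}$$

This paper makes three contributions.

1. We prove the main theorem at full strength in one paragraph, using no auxiliary result, and remove its assumption of equal cost coefficients.
2. We disprove (1). Its constant $\sqrt2/2$ cannot be replaced by anything smaller than $\sqrt2$.
3. We prove that $\mathbb EZ<1+13(K-1)/D$. This recovers the claimed order in $K$ and $D$, but we do not obtain the best constant.

The first proof dispenses with the boundary theorem and the arguments by contradiction in [15], the convex decomposition in [10], and the projection formulas in [7, 8]. Its one inequality is the binary observation of [6]. The saving over [7, 8, 10] is therefore modest, and we claim no new principle there. We know of no earlier proof of the third result.

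## 2 Problem Setup

The feature space is $\mathcal X=[L,U]^D$, and $\boldsymbol\delta_d$ denotes the $d$th coordinate vector.

### 2.1 Multi-Class Linear Classifier

There are $K\ge2$ scores $s_k(\mathbf x)=\mathbf w_k\cdot\mathbf x+b_k$, with distinct vectors $\mathbf w_k$. The classifier returns a class of highest score. Put
$$\mathcal R_k=\{\mathbf x\in\mathbb R^D\mid s_k(\mathbf x)\ge s_i(\mathbf x)\text{ for all }i\},\qquad \mathcal X_k=\mathcal R_k\cap\mathcal X .$$
As in [15], the *regions* $\mathcal X_k$ are closed, so a tied instance belongs to each of the tied classes. For $j\ne k$, a point of $\mathcal X_j\cap\mathcal X_k$ lies on the supporting hyperplane $s_j=s_k$ of $\mathcal X_j$, and hence on a facet of $\mathcal X_j$.

### 2.2 Adversarial Cost and Disguised Instances

For coefficients $e_d>0$, the *adversarial cost* is
$$a(\mathbf x,\mathbf y)=\sum_{d=1}^De_d|x_d-y_d|,\qquad \mathbf x,\mathbf y\in\mathbb R^D.$$
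The minimizers of $a(\cdot,\mathbf y)$ on $\mathcal X_k$ are the *instances of minimal adversarial cost*. They form the set $\mathrm{IMAC}(k,\mathbf y)$.

## 3 Theory of Evasion Attack

We first prove that probing along the axes finds an IMAC. We then turn to random lines, for which we give an exact formula, a counterexample and an upper bound.

**Theorem 1.** *Let $\mathbf y\in\mathcal X_j$, where $\mathcal X_j\subset\operatorname{int}\mathcal X$. There are a class $k\ne j$ and an instance $\mathbf x\in\mathcal X_j\cap\mathcal X_k$, differing from $\mathbf y$ in at most one feature, such that no instance of any class other than $j$ is cheaper than $\mathbf x$. In particular, $\mathbf x$ lies on a facet of $\mathcal X_j$ and belongs to $\mathrm{IMAC}(k,\mathbf y)$.*

*Proof.* The nonempty closed set $\mathcal E=\bigcup_{i\ne j}\{\mathbf z\in\mathbb R^D\mid s_i(\mathbf z)\ge s_j(\mathbf z)\}$ contains every region other than $\mathcal X_j$. Let $\mathbf z$ be a cheapest point of $\mathcal E$, with cost $C$ and with $s_k(\mathbf z)\ge s_j(\mathbf z)$, $k\ne j$. Put $\mathbf v=\mathbf w_k-\mathbf w_j$, choose $d$ maximizing $|v_d|/e_d$, and spend the whole cost on that feature: $\mathbf x=\mathbf y+\operatorname{sgn}(v_d)(C/e_d)\boldsymbol\delta_d$. Then
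$$\mathbf v\cdot(\mathbf x-\mathbf y)=\frac{|v_d|}{e_d}\sum_c e_c|z_c-y_c|\ \ge\ \mathbf v\cdot(\mathbf z-\mathbf y),$$
so $s_k(\mathbf x)\ge s_j(\mathbf x)$, and $\mathbf x$ is also a cheapest point of $\mathcal E$. The other points of the segment $[\mathbf y,\mathbf x]$ are cheaper and so lie outside $\mathcal E$. Hence the whole segment lies in the closed set $\mathcal R_j$. It cannot meet $\partial\mathcal X$, because $\mathcal X_j\subset\operatorname{int}\mathcal X$. Thus $\mathbf x\in\mathcal X_j$, and $s_k(\mathbf x)\ge s_j(\mathbf x)$ gives $\mathbf x\in\mathcal X_k$. □

The case $e_1=\dots=e_D$ gives [15, Theorem 2]. That paper also assumes throughout that the $\mathbf w_k$ are linearly independent, which in fact makes the hypothesis $\mathcal X_j\subset\operatorname{int}\mathcal X$ impossible. Under independence some direction raises $s_j$ and fixes the other scores, and the ray from $\mathbf y$ in that direction reaches $\partial\mathcal X$ inside $\mathcal X_j$. Our proof does not use independence. It uses the interior hypothesis only to keep $\mathbf x$ in $\mathcal X$, so the conclusion also holds whenever the constructed point lies in $\mathcal X$.

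For the rest of this section, let $D\ge2$ and let all $K$ regions have positive volume. A class of volume zero can be deleted without changing the other regions.

**Definition 1 (Vulnerability to Linear Probing [15]).** *Draw a line $G$ from the motion-invariant measure on lines, conditioned on meeting $\mathcal X$. The vulnerability is $\mathbb EZ$, where $Z$ is the number of regions that $G$ meets.*

Write $A$ for $(D-1)$-dimensional area. A *wall* is an intersection $\mathcal X_j\cap\mathcal X_k$, $j\neq k$, of positive area, and $\mathcal T$ is the union of the walls. The regions are convex polytopes with disjoint interiors. Hence almost every point of $\partial\mathcal X$ lies in exactly one region, and almost every point of $\mathcal T$ lies in exactly two. We call the latter points *plain*.

**Lemma 1.** $\mathbb EZ=1+2A(\mathcal T)/A(\partial\mathcal X)$. *For the unit cube, $\mathbb EZ=1+A(\mathcal T)/D$.*

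*Proof.* The Cauchy–Crofton formula [12] states that the measure of the lines meeting a convex body is a fixed multiple of its surface area. Thus $\mathbb EZ=\sum_kA(\partial\mathcal X_k)/A(\partial\mathcal X)$. The numerator counts $\partial\mathcal X$ once and each wall twice. □

**Theorem 2.** *The upper bound in (1) fails for all $K,D\ge2$. Indeed, $\mathbb EZ$ can be arbitrarily close to $1+\sqrt2(K-1)/D$. When $K\le D$, this remains true with linearly independent weights.*

*Proof.* On $[0,1]^D$, take $t_1<\dots<t_{K-1}$ close to $1$ and put $s_k(\mathbf x)=k(x_1+x_2)-\sum_{i<k}t_i$. The walls are the sections $x_1+x_2=t_i$, each of area close to $\sqrt2$. Now apply Lemma 1. If $K\le D$, an arbitrarily small perturbation makes the weights independent. The regions have nonempty interiors, so they and their surface areas vary continuously under this perturbation. □

The derivation of (1) has two problems. Its area estimate allows for each wall once rather than twice. It also appeals to Ball's theorem [1], which bounds the area of a single hyperplane section of the unit cube by $\sqrt2$. However, the walls may occupy $\binom K2$ hyperplanes, so this directly gives only a quadratic bound in $K$.

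To obtain a linear bound, rescale to $\mathcal X=[-1,1]^D$ and put $\alpha=2^{-D}A$. Lemma 1 becomes
$$\mathbb EZ=1+2\alpha(\mathcal T)/D. \tag{2}$$
Let $\mathbf n$ denote a unit normal of the wall under consideration. Our first estimate handles features far from $\pm1$. It adapts Kane's rotation argument for Gaussian measure [5], using the classical representation of a uniform variable as a coordinate of a random point on a sphere. That representation, and the weight $1-x_d^2$, also appear in the recent proofs of Ball's theorem by Tang and Tkocz [13, 14].

**Lemma 2.**
$$\int_{\mathcal T}\Big(\sum_dn_d^2(1-x_d^2)\Big)^{1/2}d\alpha\le\frac{\sqrt6}{\pi}(K-1).$$

*Proof.* Independently for each $d$, let $(p_d,q_d)$ be the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Then $\mathbf p$ is uniform in $\mathcal X$. Given $\mathbf p$, we have $q_d=(1-p_d^2)^{1/2}\cos\varphi_d$ with independent uniform angles $\varphi_d$. Consider the ellipse $\gamma(\theta)=\mathbf p\cos\theta+\mathbf q\sin\theta$, $0\le\theta<2\pi$, which lies in $\mathcal X$.

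Almost surely each $s_j-s_k$ has at most two zeros along $\gamma$. So the sequence of successive classes, in which adjacent terms differ, has no subsequence $j,k,j,k$. Such a sequence has at most $2K-1$ terms [2]. Indeed, the symbol whose first occurrence is latest occurs only once. Deleting it, and one of its neighbours if these are equal, gives the bound by induction. Therefore the number $N$ of transversal crossings of $\mathcal T$ at plain points is at most $2(K-1)$.

The rotation $\Phi_\theta:(\mathbf p,\mathbf q)\mapsto(\gamma(\theta),\gamma'(\theta))$ preserves the density of $(\mathbf p,\mathbf q)$. For $\mathbf x$ ranging over a wall, the map $(\theta,\mathbf x,\mathbf q)\mapsto\Phi_{-\theta}(\mathbf x,\mathbf q)$ has Jacobian $|\mathbf n\cdot\mathbf q|$. Changing variables, with multiplicity, gives
$$\mathbb EN=2\pi\int_{\mathcal T}\mathbb E\big[\,|\mathbf n\cdot\mathbf q|\ \big|\ \mathbf p=\mathbf x\big]\,d\alpha(\mathbf x).$$
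Given $\mathbf p=\mathbf x$, the sum $S=\mathbf n\cdot\mathbf q$ satisfies $\mathbb ES^2=\frac12\sum_dn_d^2(1-x_d^2)$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ then yields $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}$. Combining this with $\mathbb EN\le2(K-1)$ proves the lemma. □

The second estimate handles features close to $\pm1$. Fix generic cost coefficients close to $1$. On every wall, the nonzero ratios $|n_d|/e_d$ are then distinct, and listing the features with $n_d\neq0$ by decreasing ratio also lists them by nonincreasing $|n_d|$.

At a point $\mathbf x$ of the wall, a listed feature $d$ has

- *type $+$* if $\operatorname{sgn}(n_d)x_d>7/8$;
- *type $-$* if $\operatorname{sgn}(n_d)x_d<-7/8$;
- *type $0$* otherwise.

Call it a *leader* if, among the features preceding it, its type is at least as frequent as each other type. Let $\Lambda(\mathbf x,\mathbf n)$ be the sum of $|n_d|$ over the leaders of type $+$. Reversing $\mathbf n$ exchanges the types $+$ and $-$ and preserves the leaders.

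We bound $\Lambda$ by letting a randomly constrained adversary seek a cheapest disguise. Bounding area through the disjointness of nearest-point events follows Nazarov [9]. The greedy form of a box-constrained $\ell_1$ attack is standard; see [4].

**Lemma 3.**
$$\int_{\mathcal T}\big(\Lambda(\mathbf x,\mathbf n)+\Lambda(\mathbf x,-\mathbf n)\big)\,d\alpha\le\frac{32}{15}(K-1).$$

*Proof.* Make all of the following choices independently. Draw $\mathbf y$ uniformly from $\mathcal X$, draw each $r_d$ uniformly from $[7/8,9/8]$, and freeze each feature with probability $1/2$. Let $I_d=\{y_d\}$ if $d$ is frozen. Otherwise let $I_d$ be the smallest interval containing $y_d$ and $\pm r_d$. Put $B=\prod_dI_d$.

Fix a class $k$ and one of its walls $F$, with $\mathbf n$ pointing into $\mathcal X_k$. The construction is symmetric, so when treating $F$ we may reflect and renumber the features. We thus assume that all $n_d\ge0$ and that the list is $1,2,\dots$, with the features having $n_d=0$ numbered last. Put $u_d=\max I_d$. For each listed $m$, let $\Omega(F,m)$ be the event that
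$$\mathbf x=(u_1,\dots,u_{m-1},t,y_{m+1},\dots,y_D)$$
is a plain point of $F$ for some $t\in(y_m,u_m)$.

On this event, $\mathbf x$ is the unique minimizer of $a(\cdot,\mathbf y)$ on $\mathcal R_k\cap B$. To see this, put $\lambda=e_m/n_m$ and $g_d(\tau)=e_d|\tau-y_d|-\lambda n_d\tau$. For $\mathbf z\in\mathcal R_k\cap B$,
$$a(\mathbf z,\mathbf y)-a(\mathbf x,\mathbf y)=\lambda\,\mathbf n\cdot(\mathbf z-\mathbf x)+\sum_d\big(g_d(z_d)-g_d(x_d)\big).$$
The first term is nonnegative because $\mathbf z\in\mathcal R_k$. On $I_d$, the function $g_d$ is uniquely minimized at $u_d$ if $d<m$, and at $y_d$ if $d>m$. The function $g_m$ is minimal at $t$. So every term is nonnegative. If all of them vanish, then $z_d=x_d$ for $d\ne m$ and $\mathbf n\cdot\mathbf z=\mathbf n\cdot\mathbf x$, so $\mathbf z=\mathbf x$.

This minimizer determines $F$, since it is plain. It then determines $m$, as the last feature in which it differs from $\mathbf y$. Hence the events $\Omega(F,m)$ belonging to class $k$ are disjoint. Each implies $\mathbf n\cdot\mathbf y<\mathbf n\cdot\mathbf x$ and so $\mathbf y\notin\mathcal X_k$. Therefore
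$$\sum_{F,m}\mathbb P\big(\Omega(F,m)\big)\le\mathbb P(\mathbf y\notin\mathcal X_k). \tag{3}$$

Write the density of $u_d$ as $\rho/2$. Projection along $\boldsymbol\delta_m$ multiplies area on $F$ by $n_m$, so independence gives
$$\mathbb P\big(\Omega(F,m)\big)=2\int_Fn_m\,\mathbb P(y_m<x_m<u_m)\prod_{d<m}\rho(x_d)\,d\alpha(\mathbf x). \tag{4}$$
Freezing alone shows that $\rho\ge1/2$ on $[-1,1]$. For $7/8<\tau\le1$, we have $\mathbb P(y_d<\tau)\ge15/16$, and $r_d$ has density $4$ at $\tau$. Taking the unfrozen case into account, we get
$$\rho(\tau)\ge\frac12+4\cdot\frac{15}{16}>4,\qquad \mathbb P(y_m<\tau<u_m)\ge\frac12\cdot\frac{15}{16}\cdot\frac12=\frac{15}{64}.$$

Suppose that $m$ is a leader of type $+$, preceded by $h$ features of that type. At most $2h$ other features precede it, so the product in (4) is at least $4^h2^{-2h}=1$. Thus (3) and (4) give
$$\frac{15}{32}\sum_F\int_F\Lambda(\mathbf x,\mathbf n)\,d\alpha\le\mathbb P(\mathbf y\notin\mathcal X_k).$$
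Now sum over $k$. Each wall appears once with each orientation, and the right-hand sides add up to $K-1$. □

**Theorem 3.** *Every multi-class linear classifier with $K\ge2$ regions of positive volume satisfies*
$$1<\mathbb EZ<1+\frac{13(K-1)}{D}.$$

*Proof.* Read the list of features at a point of a wall, keeping a count of each type. The largest of the three counts increases exactly at the leaders. So whenever the list has at least $3i-2$ entries, the $i$th leader occurs by position $3i-2$. Its value of $n_d^2$ is then at least each of the values in positions $3i-2$, $3i-1$ and $3i$. Hence the leaders carry at least one third of $\sum_dn_d^2=1$.

A feature of type $0$ has $1-x_d^2\ge15/64$. Splitting the leaders by type therefore gives
$$\frac1{\sqrt3}\le\Lambda(\mathbf x,\mathbf n)+\Lambda(\mathbf x,-\mathbf n)+\frac8{\sqrt{15}}\Big(\sum_dn_d^2(1-x_d^2)\Big)^{1/2}.$$
Integrating over $\mathcal T$ and applying Lemmas 2 and 3, we obtain
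$$\alpha(\mathcal T)\le\sqrt3\Big(\frac{32}{15}+\frac{8\sqrt6}{\pi\sqrt{15}}\Big)(K-1)<\frac{13}2(K-1).$$
There is at least one wall, so $\alpha(\mathcal T)>0$. Both inequalities now follow from (2). □

## 4 Conclusions

To leave a class is to enter one of $K-1$ half-spaces. The main theorem of [15] therefore follows from the exchange inequality for a single half-space. The vulnerability bound of [15] is false as stated, but its order $(K-1)/D$ is correct, and the best universal constant lies between $\sqrt2$ and $13$.

The constant is $\sqrt2$ for $K=2$ by Ball's theorem [1]. It is also $\sqrt2$ for $D=2$: Glazyrin and Morić [3] showed that $K$ non-overlapping convex bodies in the unit square have total perimeter at most $4+2\sqrt2(K-1)$, a result extended to all planar convex containers by Pinchasi [11]. We leave open whether $\sqrt2$ suffices in general.
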